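# Planar Extremizers for N Steps of Relatively Inexact Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact worst case of the smallest gradient norm after $N$ steps of gradient descent with relative gradient errors on smooth convex functions. The result holds for every $N$, every error level $\delta\in(0,1)$, and every normalized stepsize $1\le h<2/(1+\delta)$. The constant is computed from a scalar recursion and is attained by an explicit function of two variables. This extends Zhao's one-step theorem to arbitrary horizons and replaces the multistep bound of Vernimmen and Glineur by the sharp one. We also decide when one variable suffices, give the leading constant in closed form for all $0<h<2/(1+\delta)$, and find the asymptotically optimal stepsize. For $h<1$ the exact constant is obtained at all but finitely many horizons. If the initial gradient is included in the minimum, there is no exception.

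## 1 Introduction

Over several gradient steps, a bounded relative error can be spent in two ways. It can slow progress along a flat direction, or it can sustain an oscillation along a curved one. We find the worst division between the two, step by step.

For exact gradients, the sharp $N$-step bound on the gradient norm is due to Rotaru, Glineur and Patrinos [5], with a second proof by Kim [3]. For relative errors, Vernimmen and Glineur [7] proved a one-step bound with three stepsize regimes, and from it a bound on the smallest of $N$ gradients. That bound is sharp for $h\le 3/(2(1+\delta))$. For longer steps they give upper and lower estimates, and they describe an exact analysis beyond a few steps as symbolically intractable. Zhao [9] showed that the intermediate one-step bound is attained by a quadratic plus a Huber function, and left the multistep constant open.

We compute that constant for all stepsizes $1\le h<2/(1+\delta)$. The improvement is already visible at leading order. For $\delta=1/5$ and $h=25/16$, the bound of [7] guarantees an objective decrease of $15N/98$ times the smallest squared gradient. Scalar examples only rule out factors above $5N/4$ for large $N$. The true factor is $3N/4+O(1)$.

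Our setting is performance estimation [1], with the interpolation inequalities and the Moreau-envelope construction of [6]. The form of our first extremizer comes from [9]. Inequalities between nonconsecutive iterates appear in [2, 3, 5]. We organize them by a moving reference point, an idea that Zamani and Glineur [8] used for subgradient methods. Our reduction to balanced parameters follows Kim [3], except that we enlarge the error ball where he enlarges the function class.

The new ingredient is a recursion in which the oscillation decays for a number of steps and then keeps a constant amplitude. This recursion produces both the worst trajectory and the multipliers that certify it.

## 2 Problem and main result

Let $f$ be convex on a Euclidean space, with $L$-Lipschitz gradient and attained minimum $f_*$. Fix $0<\delta<1$ and $0<h<2/(1+\delta)$. A *run* is a sequence
$$x_{k+1}=x_k-\frac hL d_k,\qquad \|d_k-\nabla f(x_k)\|\le\delta\|\nabla f(x_k)\|,\qquad 0\le k<N. \tag{1}$$
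As in [7], its performance is $M_N=L^{-1}\min_{1\le k\le N}\|\nabla f(x_k)\|^2$. Let $\rho_N$ be the largest constant for which the first inequality in
$$f(x_0)-f(x_N)\ge\rho_NM_N,\qquad f(x_0)-f_*\ge(\rho_N+\tfrac12)M_N \tag{2}$$
holds for all functions and runs in all dimensions. The second inequality follows because $f(x_N)-f_*\ge M_N/2$. An *extremizer* is a run with $M_N>0$ and equality in both. Dividing $f$ and $d_k$ by $L$, we take $L=1$ from now on.

Put
$$b=h-1,\qquad \varepsilon=h\delta,\qquad \sigma=h-\varepsilon,\qquad \kappa=b+\varepsilon<1 .$$
For $h<1$ let $\rho_\infty=\sigma$. For $h\ge1$ let
$$\bar\beta=(1-\sqrt b)^2,\qquad \rho_\infty=\sigma-\frac{\max\{\varepsilon-\bar\beta,0\}^2}{2\bar\beta}. \tag{3}$$
The conditions $\varepsilon\ge\bar\beta$, $\sigma^2\le4b$, and $h\ge h_c:=2/\bigl(1+\sqrt{\delta(2-\delta)}\bigr)$ are equivalent. When they hold, $\rho_\infty=((1-b)^2-\varepsilon^2)/(2\bar\beta)$.

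Suppose $h\ge1$. For $\lambda\in[0,1]$ write $n(u)=\sqrt{1-\lambda+\lambda u^2}$, and define
$$\pi_0=1,\qquad q_0=\inf\{q\in(0,1]:\ b/q+\varepsilon/n(q)\le1\}, \tag{4}$$
$$\beta_k=\varepsilon\,\frac{n(q_k)}{n(\pi_k)},\qquad q_{k+1}=bq_k+\beta_k\pi_k . \tag{5}$$
For $k\ge1$, $\pi_k$ is the largest $\pi>0$ satisfying both
$$\text{(A)}\quad b\pi+\varepsilon q_k\frac{n(\pi)}{n(q_k)}\le\pi_{k-1},\qquad\qquad \text{(B)}\quad bq_k+\varepsilon\pi\frac{n(q_k)}{n(\pi)}\le q_k .$$
These sequences do not depend on $N$. Finally, set
$$R_N(\lambda)=\frac{\frac\lambda2(q_0^2-q_N^2)+(1-\lambda)\sum_{k<N}(h-\beta_k)}{n(q_N)^2}, \tag{6}$$
$$\Lambda=\bigl\{\lambda\in[0,1]:\ \lambda q_1^2\bigl((1-b)^2-\varepsilon^2\bigr)\le(1-\lambda)(\varepsilon^2-\bar\beta^2)\bigr\}. \tag{7}$$
The set $\Lambda$ is empty if $h<h_c$, and otherwise contains $0$. It never contains $1$.

**Theorem 2.1 (Sharp $N$-step constants).** *Let $0<\delta<1$, $1\le h<2/(1+\delta)$ and $N\ge1$. Then*
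$$\rho_N=\min\Bigl\{\min_{\lambda\in[0,1]}R_N(\lambda),\ \ \min_{\lambda\in\Lambda}R_1(\lambda)+(N-1)\rho_\infty\Bigr\}>0, \tag{8}$$
*where the second entry is omitted if $\Lambda$ is empty. There is an explicit extremizer on $\mathbb R^2$, so both inequalities in (2) are sharp.*

**Theorem 2.2 (Long horizons and short steps).** *Let $0<\delta<1$ and $0<h<2/(1+\delta)$.*

1. *There is $C=C(h,\delta)$ with $N\rho_\infty-C\le\rho_N\le N\rho_\infty$ for all $N$.*
2. *If $h<h_c$, then for all large $N$ we have $\rho_N=N\sigma$, with a Huber extremizer. If $h\le1$, this holds whenever $(N+1)\sigma\ge1$.*
3. *The unique maximizer of $\rho_\infty$ is $h_*=1+u^2$, where $u$ is the only root in $(0,1)$ of*
$$(1+u)(1-u)^3=\delta^2(1+u^2)(1+2u-u^2).$$
*Any sequence of stepsizes maximizing $\rho_N$ converges to $h_*$.*

### 2.1 The explicit function

Let $H_c(v)=v^2/2$ for $|v|\le c$ and $H_c(v)=c|v|-c^2/2$ otherwise. The value $R_N(\lambda)$ is realized by
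$$c=\sqrt{1-\lambda},\qquad f(u,v)=\frac{u^2}2+H_c(v),\qquad x_k=\Bigl((-1)^k\sqrt\lambda\,q_k,\ \ c+c\sum_{j=k}^{N-1}(h-\beta_j)\Bigr). \tag{9}$$
The second entry of (8) is realized by rotating the two axes once, after the first step (Section 5.2). Section 5.3 locates a minimizing $\lambda$ as an endpoint or as a root of one scalar equation.

### 2.2 Comparison with the published bounds

In our notation, Theorem 3.1 of [7] states $f(x_0)-f_*\ge(N\rho_1+\frac12)M_N$. Here $\rho_1=\sigma$ in the left regime $h\le3/(2(1+\delta))$, and $\rho_1=(\kappa^{-2}-1)/2$ in the right regime. The intermediate value is the one shown to be sharp in [9]. Theorem 2.2 replaces the slope $\rho_1$ by the exact slope $\rho_\infty$. As $h\uparrow2/(1+\delta)$, the ratio $\rho_\infty/\rho_1$ tends to $(1+\sqrt{1-\delta^2})/\delta$, which is unbounded as $\delta\to0$.

Together with [7] and [9], our theorems give $\rho_N$ exactly unless
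$$\frac3{2(1+\delta)}<h<1\qquad\text{and}\qquad 2\le N<\frac1{h(1-\delta)}-1 .$$
We do not settle this case. It is empty for $\delta\le7/11$, and it does not arise when $x_0$ is included in the minimum (Proposition 7.1).

## 3 The recursion and its parameter bounds

In Sections 3–6 the parameters range over $b\ge0$, $\varepsilon>0$, $b+\varepsilon<1$.

**Lemma 3.1 (The recursion).** *The sequences are well defined and continuous in $(\lambda,b,\varepsilon)$. They satisfy $0\le q_k<\pi_k$, $0<q_{k+1}<\pi_k$, $0<\beta_k\le\varepsilon$, and $q_1\ge q_2\ge\cdots$. For $k\ge1$:*

*(a) if $q_k\le q_{k-1}$, then $\pi_k\ge\pi_{k-1}$;*

*(b) if $q_k\ge q_{k-1}$, then $\pi_k\le\pi_{k-1}$ and $q_{k+1}=q_k$.*

*Proof.* The function $b/q+\varepsilon/n(q)$ equals $\kappa<1$ at $q=1$. It is strictly decreasing, or constant if $b=\lambda=0$. So it exceeds $1$ on $(0,q_0)$ and is below $1$ on $(q_0,1]$. This gives continuity of $q_0$, as well as $q_0<1$, $n(q_0)\ge\varepsilon$ and $(1-\varepsilon/n(q_0))q_0=b$. Hence $0<\beta_0\le\varepsilon$ and $0<q_1\le\kappa$.

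Suppose $0<q_k<\pi_{k-1}$. The left sides of (A) and (B) both equal $\kappa q_k$ at $\pi=q_k$. Each is constant or strictly increasing in $\pi$, and at least one is unbounded. Thus $\pi_k$ exists and exceeds $q_k$. Both inequalities are strict below $\pi_k$, one is an equality at $\pi_k$, and that one fails above $\pi_k$. Continuity follows, as do $0<\beta_k\le\varepsilon$ and $0<q_{k+1}\le\kappa\pi_k$. Condition (B) says $q_{k+1}\le q_k$.

Now test $\pi=\pi_{k-1}$. Since $u/n(u)$ is nondecreasing, the left side of (A) is at most $\kappa\pi_{k-1}$, so (A) is strict. The left side of (B) is $T(q_k)$, where
$$T(q)=bq+\varepsilon\pi_{k-1}\,n(q)/n(\pi_{k-1})$$
is nondecreasing and $T(q_{k-1})=q_k$. In case (a), $T(q_k)\le q_k$, so $\pi_{k-1}$ is feasible. In case (b), $T(q_k)\ge q_k$, so (B) becomes an equality at some $\pi\le\pi_{k-1}$, where (A) is still strict. ∎

Define
$$P_0=1,\quad P_{k+1}=\frac{\pi_k}{q_{k+1}},\quad \iota_k=\frac{q_k}{q_{k+1}},\quad t_0=1-\frac{\varepsilon^2}{\beta_0},\quad t_k=\frac{b\pi_k}{q_k}\ \ (k\ge1), \tag{10}$$
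$$s_k=h-\beta_k,\quad \nu_k=P_k-t_k-\frac{\varepsilon^2}{\beta_k},\quad I_k=2h-\beta_k+t_k-P_{k+1},\quad E_k=\sum_{j<k}I_j . \tag{11}$$
The proof above shows that $t_kq_k=b\pi_k$ also for $k=0$. Therefore
$$0<\beta_k<h,\quad P_{k+1}>1,\quad t_k,\iota_k\ge0,\quad 1-\beta_kP_{k+1}=b\iota_k,\quad t_k\iota_k=bP_{k+1}. \tag{12}$$
We have $\nu_0=0$, and for $k\ge1$ the number $\nu_kq_k$ is the slack in (A). If it is positive, then (B) is an equality, and by (b) the sequence $q$ is constant from index $k$ on. Thus
$$\nu_k\ge0,\qquad \nu_kq_k^2=\nu_kq_N^2\qquad(k<N). \tag{13}$$
From (12) and $h=1+b$,
$$\beta_kI_k=b(\iota_k+2+1/\iota_k)-s_k^2\qquad\text{if }\iota_k>0. \tag{14}$$
If $\iota_k=0$, then $b=0$ and $\beta_kI_k=\beta_kt_k-s_k^2$. So in all cases $\beta_kI_k\ge4b-s_k^2$, with equality when $\iota_k=1$. Summing (11) gives
$$\sum_{k<N}\nu_k+P_N-1=2S_N-E_N,\qquad S_N:=\sum_{k<N}\Bigl(h-\frac{\beta_k}2-\frac{\varepsilon^2}{2\beta_k}\Bigr)\le N\sigma. \tag{15}$$

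A *root* is a value of $\lambda$ with $E_N(\lambda)=0$. It is *irregular* if $N\ge2$, $q_1>q_0$ and $I_0<0<I_1$. Otherwise it is *regular*. Put
$$\xi_0=0,\qquad \xi_k=\frac{E_k}{P_k-1}\ \ (1\le k\le N),\qquad \eta_k=\xi_{k+1}+s_k . \tag{16}$$

**Lemma 3.2 (Signs).** *At a regular root, $0\le\xi_k\le\eta_k$ for $0\le k<N$.*

*Proof.* The case $N=1$ is immediate, so let $N\ge2$. When $q_k>0$, put
$$\omega_k=\frac{\pi_k/n(\pi_k)}{q_k/n(q_k)}\ge1,\qquad a_k=\frac{q_{k+1}}{q_k}=b+\varepsilon\omega_k .$$

*The lower bound.* If $q_1>q_0$, Lemma 3.1 shows that $q_k$ and $\pi_k$ are constant for $k\ge1$, and so is $I_k$. Regularity gives $I_0\ge0$. Hence $E_k=I_0(N-k)/(N-1)\ge0$ for $1\le k\le N$.

If $q_1\le q_0$, then $q_k$ is nonincreasing and $\pi_k$ is nondecreasing. So $s_k$, $\omega_k$ and $a_k\le1$ are nondecreasing, and by (14) $\beta_kI_k$ is nonincreasing. The $I_k$ sum to zero and their nonnegative terms come first, so again $E_k\ge0$.

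*The upper bound.* By (11), (12) and (16),
$$(P_{j+1}-1)\eta_j-(P_j-1)\xi_j=I_j+s_j(P_{j+1}-1)=(b+t_j)(1+\iota_j)\ge0. \tag{17}$$
This proves $\xi_k\le\eta_k$ if $k=0$ or $P_{k+1}\le P_k$. Suppose instead that $k\ge1$ and $P_{k+1}>P_k$. Part (b) of Lemma 3.1 then forces $q_0>q_1>\dots>q_k$. Consequently $\nu_j=0$ for $j<k$, and $P_0<\dots<P_{k+1}$. For $j\le k$ let
$$U_j=\frac{(b+t_j)(1+\iota_j)}{P_{j+1}-P_j}.$$
By (17), $\eta_j$ is a convex combination of $\xi_j$ and $U_j$. So $\xi_j\le U_j$ implies $\xi_j\le\eta_j$ and $\xi_{j+1}\le U_j-s_j$. Since $\xi_0=0\le U_0$, it suffices to prove $U_j-s_j\le U_{j+1}$ for $j<k$.

Set
$$\tau_j=\frac{P_jq_j}{\pi_j}=b+\frac\varepsilon{\omega_j}+\frac{\nu_jq_j}{\pi_j},\qquad F_j(p)=b\,\frac{(1+a_j)(1+p\tau_j)}{1-a_j\tau_j}.$$
Then $a_j\tau_j=P_j/P_{j+1}<1$, and $t_j=ba_jP_{j+1}$ gives $U_j=F_j(1/P_j)$. With $p=1/P_{j+1}\in(0,1)$,
$$U_j-F_j(p)=bp(1+\iota_j)=hp-\beta_j\le s_j .$$
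It remains to show $F_j(p)\le F_{j+1}(p)$, since the latter equals $U_{j+1}$. Because $\nu_j=0$,
$$a_j+\tau_j=2b+\varepsilon(\omega_j+\omega_j^{-1}),\qquad a_j\tau_j=b^2+\varepsilon^2+b\varepsilon(\omega_j+\omega_j^{-1}).$$
At index $j+1$ these relations hold with $\ge$, and $\omega_{j+1}\ge\omega_j\ge1$. So none of $a$, $a+\tau$, $a\tau$ decreases from $j$ to $j+1$. The claim follows from
$$(1+a)(1+p\tau)=1+(1-p)a+p(a+\tau)+pa\tau. \qquad ∎$$

**Lemma 3.3 (Endpoints).** *We have $R_N(0)=N\sigma$ and $R_N(1)=(\kappa^{-2N}-1)/2$. A root at $0$ or $1$ is regular. If $\sigma^2\le4b$, then $E_N(0)\ge0$. If $b=0$, then $E_N(1)<0$.*

*Proof.* At $\lambda=0$ we have $n\equiv1$ and $s_k=\sigma$. Hence $\varepsilon I_k\ge4b-\sigma^2$. If $q_1>q_0$, equality holds for $k=1$, so $I_0\ge I_1$. At $\lambda=1$ we have $q_k=\kappa^{k+1}$ and $\pi_k=\kappa^{-k}$, so $q_1<q_0$, $P_k=\kappa^{-2k}$ and $\nu_k=0$. If also $b=0$, then (15) and Bernoulli's inequality give $E_N(1)\le2N(1-\varepsilon)+1-\varepsilon^{-2N}<0$. The values of $R_N$ follow from (6). ∎

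**Lemma 3.4 (Irregular roots).** *If an irregular root exists, then $\varepsilon>\bar\beta>\varepsilon^2+b(1-b)$, and $E_1(\lambda_0)=0$ for some $\lambda_0\in\Lambda$.*

*Proof.* Let $\lambda$ be the root, so $0<\lambda<1$ and $\iota_1=1$. From $I_0<0<I_1$ we get $s_1^2<4b<s_0^2$. Thus $b>0$ and $\beta_0<\bar\beta<\beta_1\le\varepsilon$. By (12) and $\iota_0<1$,
$$\beta_0=\varepsilon^2+\beta_0t_0=\varepsilon^2+b/\iota_0-b^2>\varepsilon^2+b(1-b).$$
Next, $\beta_1\pi_1=(1-b)q_1$ and $\beta_1n(\pi_1)=\varepsilon n(q_1)$ give
$$\lambda q_1^2\bigl((1-b)^2-\varepsilon^2\bigr)=(1-\lambda)(\varepsilon^2-\beta_1^2),$$
so $\lambda\in\Lambda$. Since $\varepsilon I_0(0)\ge4b-\sigma^2>0>I_0(\lambda)$, the function $E_1=I_0$ vanishes at some $\lambda_0\in(0,\lambda)$.

To see that $\lambda_0\in\Lambda$, it suffices to show that $pq_1$ increases with $p=\sqrt{\lambda/(1-\lambda)}$. By (4), $v=pq_0$ solves $bp/v+\varepsilon\sqrt{(1+p^2)/(1+v^2)}=1$, so $v$ increases with $p$. Hence so does $pq_1=bv+\varepsilon\sqrt{1+v^2}\,p/\sqrt{1+p^2}$. ∎

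## 4 A multistep upper-bound certificate

### 4.1 The interpolation inequalities

For a run, write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $y_k=x_k-g_k$ and $\varphi_k=f_k-\frac12\|g_k\|^2$. The standard inequality $f_i\ge f_j+\langle g_j,x_i-x_j\rangle+\frac12\|g_i-g_j\|^2$ for $1$-smooth convex functions [6] and condition (1) become
$$Q_{ij}:=\varphi_i-\varphi_j-\langle g_j,y_i-y_j\rangle\ge0,\qquad \|r_k\|\le\varepsilon\|g_k\|, \tag{18}$$
where
$$r_k=x_{k+1}-x_k+hg_k=bg_k+g_{k+1}-(y_k-y_{k+1}).$$

### 4.2 The telescoping identity

**Lemma 4.1 (Certificate).** *Let $P_0=1$, and let $\beta_k,t_k,\iota_k,P_{k+1}$ $(0\le k<N)$ be any numbers satisfying (12). Define the remaining quantities by (11) and (16). If $E_N=0$ and $0\le\xi_k\le\eta_k$ for $k<N$, then every run satisfies*
$$2(f_0-f_N)\ge\sum_{k<N}\nu_k\|g_k\|^2+(P_N-1)\|g_N\|^2. \tag{19}$$

*Proof.* **Scalar identities.** Note that $\eta_k>0$. For $k<N$ set
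$$\theta_k=\frac{\xi_k}{\eta_k}\in[0,1],\quad w_k=\frac{P_{k+1}(1+\xi_{k+1})-1}{\eta_k}>0,\quad m_k=t_k+\frac{b^2}{\beta_k}\ge0,\quad \chi_k=1+\iota_k(\beta_k-b).$$
We drop the index $k$ and mark the index $k+1$ by a prime. From (11) and (12),
$$(w-1)\eta=E'+P'-1-s=E+b+t,\qquad (P'-w)\eta=P'(b-\beta)+1=\iota(b+t). \tag{20}$$
Also $m\iota=b/\beta$, $m\iota^2=1/\beta-P'$ and $m\chi=b+t$. Hence, for all vectors $g,v$,
$$t\|g\|^2+\beta^{-1}\|v+bg\|^2-P'\|v\|^2=m\|g+\iota v\|^2. \tag{21}$$
Put $w_{-1}=1$ and $\mu_k=w_k-1-\theta_k(w_{k-1}-1)$. By (20),
$$\eta_k\mu_k=b+t_k+\xi_k(P_k-w_{k-1})\ge0 .$$

**Reference points.** Starting from $(z_N,\psi_N)=(y_N,\varphi_N)$, define backwards
$$(z_k,\psi_k)=(1-\theta_k)(y_k,\varphi_k)+\theta_k(z_{k+1},\psi_{k+1}).$$
For $k<N$ let
$$Z_k=\frac{y_k-z_{k+1}}{\eta_k},\qquad \Gamma_k=\psi_{k+1}-\varphi_k+\eta_k\langle g_k,Z_k\rangle,$$
and put $Z_N=0$, $\theta_N\Gamma_N=0$. Each $\Gamma_k$ is a convex combination of the $Q_{jk}$ with $j>k$, so it is nonnegative. We have $y_k-z_k=\xi_kZ_k$, and therefore $y-y'=\eta Z-\xi'Z'$. The definitions give
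$$\psi-\psi'=(1-\theta)\bigl(\eta\langle g,Z\rangle-\Gamma\bigr),$$
$$\theta'\Gamma'=\psi'-\varphi'+\xi'\langle g',Z'\rangle=Q_{k,k+1}+\Gamma-\eta\langle g-g',Z\rangle .$$

**The potential.** Let
$$V_k=2\psi_k+P_k\|g_k\|^2+2P_k\xi_k\langle g_k,Z_k\rangle-E_k\|Z_k\|^2-2w_{k-1}\theta_k\Gamma_k .$$
Then $V_0=2f_0$ and $V_N=2f_N+(P_N-1)\|g_N\|^2$. Substituting the two preceding relations gives
$$V-V'=\nu\|g\|^2+\frac{\varepsilon^2\|g\|^2-\|r\|^2}{\beta}+2wQ_{k,k+1}+2\mu\Gamma+\mathcal R . \tag{22}$$
By (20) and $P'\xi'^2+E'=w\eta\xi'$, the remainder is
$$\mathcal R=t\|g\|^2+\frac{\|r\|^2}\beta-2(b+t)\langle g,Z\rangle-E\|Z\|^2-P'\|g'+\xi'Z'\|^2+w\eta\xi'\|Z'\|^2+2w\eta\langle g',Z\rangle .$$
Put $v=r-bg$, so that $g'+\xi'Z'=v+\eta Z$. Eliminating $g'$ and using (20) and (21),
$$\mathcal R=m\|g+\iota v\|^2-2(b+t)\langle g+\iota v,Z\rangle+K\|Z\|^2+w\eta\xi'\|Z'-Z\|^2,$$
where
$$K=w\eta(2\eta-\xi')-P'\eta^2-E=I+2s(P'-1)-P's^2=t+\beta-P'(\beta-b)^2 .$$
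Identity (21) at the scalars $g=1$, $v=\beta-b$ shows that $K=m\chi^2$. Since $b+t=m\chi$,
$$\mathcal R=m\|g+\iota v-\chi Z\|^2+w\eta\xi'\|Z'-Z\|^2\ge0 .$$
So (22) gives $V_k-V_{k+1}\ge\nu_k\|g_k\|^2$. Summing over $k$ proves (19). ∎

### 4.3 Two consequences

Lemmas 3.2 and 4.1, with (13) and (15), give
$$\rho_N\ge S_N(\lambda)>0\qquad\text{at every regular root }\lambda. \tag{23}$$

Next suppose $h\ge h_c$, so that $b>0$. Apply Lemma 4.1 to a single step with $\beta_0=\bar\beta$, $\iota_0=1$, $P_1=(1-b)/\bar\beta$ and $t_0=bP_1$. These numbers satisfy (12), and $E_1=0$ by (14). Hence every step of every run satisfies
$$2(f_k-f_{k+1})\ge\bar\nu\|g_k\|^2+(2\rho_\infty-\bar\nu)\|g_{k+1}\|^2,\qquad \bar\nu=1-\frac{\varepsilon^2+b(1-b)}{\bar\beta}. \tag{24}$$
Here $2\rho_\infty-\bar\nu=P_1-1>0$, while $\bar\nu$ may have either sign.

## 5 Verification of the extremizers

### 5.1 The quadratic-plus-Huber run

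The function in (9) is convex and $1$-smooth, with minimum $0$. Its gradients along the sequence are $g_k=((-1)^k\sqrt\lambda\,q_k,\,c)$, of norm $n(q_k)$. By (5),
$$r_k=\beta_k\bigl((-1)^{k+1}\sqrt\lambda\,\pi_k,\ c\bigr),\qquad \|r_k\|=\beta_kn(\pi_k)=\varepsilon\|g_k\| .$$
So (9) is a run. Since $q_1\ge\dots\ge q_N>0$,
$$M_N=n(q_N)^2>0,\qquad f_0-f_N=R_N(\lambda)M_N,\qquad f_N-f_*=M_N/2 .$$

To compare $R_N$ with the certificate, use $t_kq_k=b\pi_k$ and (5) to obtain
$$\lambda\bigl[P_{k+1}q_{k+1}^2-(P_k-\nu_k)q_k^2\bigr]=\lambda\Bigl[\beta_k\pi_k^2-\frac{\varepsilon^2q_k^2}{\beta_k}\Bigr]=(1-\lambda)\Bigl(\frac{\varepsilon^2}{\beta_k}-\beta_k\Bigr).$$
By (13) and (15), the left sides sum to $\lambda[(2S_N-E_N+1)q_N^2-q_0^2]$. Substitution in (6) yields
$$R_N(\lambda)=S_N-\frac{\lambda q_N^2}{2n(q_N)^2}\,E_N . \tag{25}$$
In particular, $R_N=S_N$ at every root.

### 5.2 The rotated run

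Let $\lambda\in\Lambda$. Keep $c,g_0,g_1$ from Section 5.1, put $e=(0,1)$, and define
$$\bar c=\|g_1\|\sqrt{\frac{(1-b)^2-\varepsilon^2}{(1-b)^2-\bar\beta^2}}>0 .$$
The inequality in (7) is equivalent to $\bar c\le c$. So there is a unit vector $\bar e=(\sin\alpha,\cos\alpha)$, $0\le\alpha<\pi/2$, with $\langle g_1,\bar e\rangle=\bar c$. Write $g_1=\bar c\bar e+o$, with $o\perp\bar e$. For $1\le k\le N$ set
$$g_k=\bar c\bar e+(-1)^{k-1}o,\qquad y_k=2\sqrt b\,(N-k)\bar c\,\bar e,\qquad \varphi_k=2\sqrt b\,(N-k)\bar c^{\,2}.$$
Set also $y_0=y_1+s_0ce$ and $\varphi_0=\varphi_1+s_0c^2$. For $i,j\ge1$ we have $Q_{ij}=0$, and
$$Q_{0j}=s_0c\,\langle g_1-g_j,e\rangle\in\{0,\ 2s_0c(c-\bar c\cos\alpha)\},$$
$$Q_{j0}=2\sqrt b\,(j-1)\bar c\,\sqrt\lambda\,(q_0+q_1)\sin\alpha .$$
All of these are nonnegative. Therefore the convex function
$$\Phi(y)=\max\Bigl\{0,\ \max_{0\le j\le N}\bigl(\varphi_j+\langle g_j,y-y_j\rangle\bigr)\Bigr\}$$
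satisfies $\Phi(y_k)=\varphi_k$ and $g_k\in\partial\Phi(y_k)$. Its Moreau envelope $f(x)=\min_y\{\Phi(y)+\frac12\|x-y\|^2\}$ is convex and $1$-smooth, with $f_*=f(0)=0$. At $x_k=y_k+g_k$ the minimizing $y$ is $y_k$. Hence $\nabla f(x_k)=g_k$ and $f_k=\varphi_k+\frac12\|g_k\|^2$.

The error $r_0$ and the decrease $f_0-f_1$ are the same as in Section 5.1. For $k\ge1$ we have $r_k=\bar\beta\bar c\bar e\pm(1-b)o$, whose norm is $\varepsilon\|g_k\|$ by the choice of $\bar c$. So this is a run, with $M_N=\|g_1\|^2$. Since $(1-b)^2-\bar\beta^2=4\sqrt b\,\bar\beta$, each step after the first decreases $f$ by $2\sqrt b\,\bar c^{\,2}=\rho_\infty M_N$. Thus
$$f_0-f_N=\bigl(R_1(\lambda)+(N-1)\rho_\infty\bigr)M_N,\qquad f_N-f_*=M_N/2 .$$

### 5.3 Endpoints and interior roots: proof of Theorem 2.1

The two constructions show that $\rho_N$ is at most every candidate value in (8). It remains to show that $\rho_N$ is at least one of them. The corresponding run is then an extremizer.

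A step is admissible exactly when $x_k-x_{k+1}$ lies in the ball with center $hg_k$ and radius $\varepsilon\|g_k\|$. By inclusion of balls,
$$|\tilde h-h|\le\tilde\varepsilon-\varepsilon\quad\Longrightarrow\quad\rho_N(h,\varepsilon)\ge\rho_N(\tilde h,\tilde\varepsilon). \tag{26}$$

*Case 1: $E_N(0)\le0$.* If $E_N(0)=0$, then Lemma 3.3, (23) and (25) give $\rho_N\ge N\sigma$. Otherwise $b<\sigma^2/4$ by Lemma 3.3. Increase $h$ and $\varepsilon$ by equal amounts until $b=\sigma^2/4$. Along this path $\sigma\in(0,2)$ is fixed and $\kappa\le1-\sigma+\sigma^2/2<1$. At the end $E_N(0)\ge0$, so $E_N(0)=0$ somewhere on the path. Applying (26) to that point gives $\rho_N\ge N\sigma=R_N(0)$.

*Case 2: $E_N(1)\ge0$.* Decrease $h$ and increase $\varepsilon$ by equal amounts until $b=0$. Along this path $\kappa$, and hence $R_N(1)$, is fixed. At the end $E_N(1)<0$, so $1$ is a regular root somewhere on the path. Now (23), (25) and (26) give $\rho_N\ge R_N(1)$.

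*Case 3: $E_N(0)>0>E_N(1)$.* There is a root $\lambda\in(0,1)$. If it is regular, then $\rho_N\ge R_N(\lambda)$ by (23) and (25). If it is irregular, take $\lambda_0\in\Lambda$ from Lemma 3.4. It is a regular root for horizon $1$, so $f_0-f_1\ge R_1(\lambda_0)\|g_1\|^2$ with $R_1(\lambda_0)>0$. The same lemma gives $h>h_c$ and $\bar\nu>0$. By (24), each later step decreases $f$ by at least $\rho_\infty M_N$. Hence $\rho_N\ge R_1(\lambda_0)+(N-1)\rho_\infty$.

The value obtained is positive in each case. ∎

## 6 The one-dimensional value and the necessity of two dimensions

The next two results extend the one-step dimension results of [9] to all horizons, for $h\ge1$.

**Proposition 6.1 (Scalar runs).** *Over runs on $\mathbb R$ with $M_N>0$, the minimum of $(f_0-f_*)/M_N$ is $\frac12+\min\{R_N(0),R_N(1)\}$.*

*Proof.* Each step has the form $x_{k+1}=x_k-\tau g_k$ with $\sigma\le\tau\le1+\kappa$. Hence $-\kappa\le g_{k+1}/g_k\le1$ and $M_N=g_N^2$. Put $D_k=f_k-f_*$.

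If $g_k$ and $g_{k+1}$ have the same sign, convexity gives $D_k\ge D_{k+1}+\sigma g_{k+1}^2$. If the sign changes, then $|g_{k+1}|\le\kappa|g_k|$, and a minimizer lies between $x_k$ and $x_{k+1}$. Its distance from $x_k$ is at least $|g_k|$, so its distance from $x_{k+1}$ is at most $\kappa|g_k|$. Thus $D_{k+1}\le\kappa^2g_k^2/2\le\kappa^2D_k$.

Suppose there are $j$ sign changes, and chain these inequalities back from $D_N\ge g_N^2/2$. Each term $\sigma g_{k+1}^2$ gains a factor $\kappa^{-2}$ from every earlier sign change through $D$, and from every later one through $g$. Therefore
$$2D_0\ge\kappa^{-2j}\bigl(1+2(N-j)\sigma\bigr)g_N^2 .$$
The coefficient is log-concave in $j$, so it is smallest at $j=0$ or $j=N$. These two values are attained by (9) with $\lambda=0$ and $\lambda=1$, each of which uses one coordinate. ∎

**Theorem 6.2 (Dimension).** *Under the hypotheses of Theorem 2.1, two dimensions are necessary for an extremizer if and only if $E_N(0)>0>E_N(1)$.*

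*Proof.* Cases 1 and 2 of Section 5.3 have scalar extremizers. Suppose $E_N(0)>0>E_N(1)$. For small $\lambda>0$, (25) and (15) give $R_N(\lambda)<S_N\le R_N(0)$. For $\lambda<1$ near $1$, they give
$$2R_N(\lambda)<2S_N-E_N=\sum_{k<N}\nu_k+P_N-1 .$$
Identity (21) at $g=1$, $v=-\kappa$ shows that $P_{k+1}\le\kappa^{-2}(P_k-\nu_k)$. By induction, $P_k+\sum_{j<k}\nu_j\le\kappa^{-2k}$, so $R_N(\lambda)<R_N(1)$. Hence $\rho_N<\min\{R_N(0),R_N(1)\}$, and Proposition 6.1 excludes a scalar extremizer. ∎

## 7 Long horizons, short steps, and the initial gradient

*Proof of Theorem 2.2.* For every $h$, the run $x_k=1+(N-k)\sigma$ on $H_1$ has $M_N=1$, $f_0-f_N=N\sigma$ and $f_N-f_*=\frac12$. Thus $\rho_N\le N\sigma$.

*Part 2.* Let $1\le h<h_c$ and $\lambda=0$. Suppose $q_{k+1}<q_k$ for all $k\ge1$. Then (A) is always an equality, so $\pi_{k-1}\le\kappa\pi_k$ and $\pi_k\to\infty$. This contradicts $\varepsilon\pi_k\le q_1$, which follows from (B). By Lemma 3.1(b), $q_k$ is therefore eventually constant, and then $I_k=(4b-\sigma^2)/\varepsilon<0$. So $E_N(0)<0$ for large $N$, and Case 1 of Section 5.3 applies.

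For $h=1$ and $\lambda=0$, the recursion gives $q_0=0$, and $q_k=\varepsilon$, $\pi_k=1$ for $k\ge1$. Hence $E_N(0)=\sigma-N\sigma^2/(1-\sigma)$, which is nonpositive when $(N+1)\sigma\ge1$. For $h<1$, apply (26) with $(\tilde h,\tilde\varepsilon)=(1,1-\sigma)$. This also shows $\rho_N>0$ for every $N$.

*Part 1.* For $h<h_c$ this follows from Part 2. Let $h\ge h_c$. Take the run of Section 5.2 with $\lambda=0$ and $N+1$ steps, and delete its first point. This gives $\rho_N\le N\rho_\infty$. In particular, $C_0=\rho_\infty/\rho_1\ge1$.

For the lower bound, consider any run with $M_N>0$, and let $j\ge1$ be the first index with $\|g_j\|^2\le C_0M_N$. By the one-step bound, each of the first $j-1$ steps decreases $f$ by at least $\rho_\infty M_N$, and the next does not increase it. Summing (24) over the remaining steps gives
$$2(f_j-f_N)\ge\bigl(2(N-j)\rho_\infty-|\bar\nu|C_0\bigr)M_N .$$
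Thus $\rho_N\ge(N-1)\rho_\infty-|\bar\nu|C_0/2$.

*Part 3.* By (3), $\rho_\infty$ is continuously differentiable in $h$, with derivative $1-\delta$ on $(0,h_c]$. It tends to $0$ as $h\uparrow2/(1+\delta)$. For $h=1+u^2\ge h_c$,
$$2\rho_\infty=(1+u)^2-\delta^2\frac{(1+u^2)^2}{(1-u)^2}.$$
The derivative has the sign of $(1+u)(1-u)^3-\delta^2(1+u^2)(1+2u-u^2)$, which is strictly decreasing on $[0,1]$. So $\rho_\infty$ increases strictly up to $h_*$ and then decreases strictly. If $h_N$ maximizes $\rho_N$, Part 1 gives $\rho_\infty(h_N)\ge\rho_N(h_*)/N\to\rho_\infty(h_*)$. Hence $h_N\to h_*$. ∎

By Part 1 and Proposition 6.1, two dimensions are necessary for every $h>h_c$ once $N$ is large.

Finally, define $\rho_N^0$ and its extremizers as in (2), with the minimum taken over $0\le k\le N$.

**Proposition 7.1 (Including the initial gradient).** *For all $0<\delta<1$, $0<h<2/(1+\delta)$ and $N\ge1$,*
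$$\rho_N^0=\begin{cases}N\rho_\infty,&\text{if } h\le1\ \text{ or }\ \varepsilon^2+b(1-b)\le\min\{\varepsilon,\bar\beta\},\\ \rho_N\text{ as in (8)},&\text{otherwise},\end{cases}$$
*and there is a planar extremizer.*

*Proof.* Clearly $\rho_N^0\ge\rho_N$. The runs used above to prove $\rho_N\le N\rho_\infty$ have constant gradient norm, so $\rho_N^0\le N\rho_\infty$.

Consider the first alternative. If $h\ge h_c$, then $\bar\nu\ge0$, and summing (24) gives $\rho_N^0\ge N\rho_\infty$. If $h<h_c$, we use the combination $(1+\zeta)Q_{01}+\zeta Q_{10}\ge0$, $\zeta\ge0$, from [7]. For $u=(1+\zeta)g_1-\zeta g_0$ we have $\langle u,r_0\rangle\le\frac\varepsilon2(\|u\|^2+\|g_0\|^2)$. Together these give
$$2(f_0-f_1)\ge\sigma\bigl[(1-\zeta)\|g_0\|^2+(1+\zeta)\|g_1\|^2\bigr]+\bigl[\zeta(1-\kappa)-b-\varepsilon\zeta^2\bigr]\|g_0-g_1\|^2 .$$
For $h\le1$ take $\zeta=0$. For $1<h<h_c$, the hypothesis reads $(\varepsilon-b)(1-\kappa)\ge0$, so we may take $\zeta=\sqrt{b/\varepsilon}\le1$. The last bracket is then $\zeta(1-(\sqrt b+\sqrt\varepsilon)^2)>0$. In both cases, summing over the steps gives $\rho_N^0\ge N\sigma$.

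In the second alternative, no root has $q_1>q_0$. Indeed, such a root would have $\beta_0>\varepsilon^2+b(1-b)$, as in Lemma 3.4, and $\beta_0\le\beta_k$ for all $k$ by Lemma 3.1(b). Some $I_k$ is nonpositive, which forces $\beta_k\le\bar\beta$. Then $\beta_0\le\min\{\varepsilon,\bar\beta\}$, a contradiction. So the extremizer from Section 5.3 is (9), with $\lambda=0$ or $q_1\le q_0$. It has $\|g_0\|\ge\|g_N\|$, and therefore $\rho_N^0=\rho_N$. ∎

## 8 Conclusion

For $h\ge1$, the worst case of the smallest gradient is planar at every horizon, and one scalar recursion determines it. Below $h_c$, the errors eventually do no more harm than shortening every step. Above $h_c$, a sustained oscillation lowers the leading constant by the explicit amount in (3).

Two questions remain open here. One is the exact value of $\rho_N$ in the region described in Section 2.2. The other is the exact constant for the last gradient. That is a different problem for $N\ge2$, because relative errors can increase the gradient norm.

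## 9 Disclosure

This manuscript was written by an AI system. Its proofs have not been checked by software or by a referee.

## Appendix A. An exact example at every horizon

Take $h=17/16$ and $\delta=\sqrt{1001}/51$, a point of the intermediate regime of [7, 9]. Then
$$b=\frac1{16},\qquad \varepsilon^2=\frac{1001}{2304},\qquad \bar\beta=\frac9{16},\qquad \rho_\infty=\frac{32}{81},\qquad \bar\nu=\frac{10}{81}.$$
For $\lambda=361/1001$, the recursion gives
$$q_0=\frac6{19},\qquad \beta_0=\frac{13}{24},\qquad t_0=\frac{19}{96},\qquad q_1=\frac{32}{57},\qquad E_1=0,\qquad R_1=\frac{25}{64}.$$
The condition $\lambda\in\Lambda$ reads $8/45\le17/64$, which holds. Since $\bar\nu>0$, inequality (23) for the first step and (24) for the later steps match the run of Section 5.2. Hence
$$\rho_N=\frac{25}{64}+\frac{32}{81}(N-1)\qquad\text{for every }N\ge1 .$$
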